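\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}

\title{Legendre-Regularized Solution Maps via Connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Lin, Chen, and Wang on
Legendre-regularized policies. The theorem says that a linear objective with an
admissible Legendre regularizer has a unique minimizer, which is a
differentiable Lipschitz function of the cost parameters and ranges over exactly
the relative interior of the feasible region. The usual proof produces a
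minimizer by compactness and then shows that it cannot lie on the boundary. We
observe instead that the costs with an interior minimizer form a nonempty set
that is both open and closed. This settles existence and interiority together.
The proof covers the full theorem and uses no compactness argument, boundary
estimate, subdifferential calculus, duality theorem, or inverse function
theorem.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A basic task in learning decisions from data is to convert the unconstrained
output of a model into a feasible decision without losing differentiability.
Given a closed convex feasible region $S\subseteq\R^n$ and a model output
$z\in\R^k$, \citet{lin2026} prescribe the solution $w_{F,\phi}(z)$ of
\begin{equation}\label{eq:layer}
    \min_{w\in\R^n}\{\langle Fz,w\rangle+\phi(w)\},
\end{equation}
where $F$ is a fixed matrix and $\phi$ is a convex regularizer that is infinite
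outside $S$ and whose gradient blows up at the relative boundary of $S$. Their
main result, restated as Theorem~\ref{thm:main} below, shows that $w_{F,\phi}$
is well defined, differentiable, and Lipschitz continuous, and that its image is
the relative interior of $S$. The difficulty is to prove that \eqref{eq:layer}
has an \emph{interior} solution for every $z$. A regularizer such as the entropy
stays finite on the boundary, and the hypothesis controls only the length of its
gradient there, not the direction.

Existing proofs treat one cost vector at a time. Coercivity and lower
semicontinuity give a minimizer, strict convexity makes it unique, and a
separate analysis near the boundary shows that it is interior. In
\citet{lin2026}, the convex analysis is supplied by
\citet[Theorems~25.5 and~26.5]{rockafellar1970} and
\citet[Proposition~12.60]{rockafellar2009}, and higher-order smoothness comes
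from the inverse function theorem.

This paper treats all cost vectors at once. In affine coordinates, let $\psi$ be
the regularizer, $\psi^*$ its conjugate, and $Y$ the relative interior of $S$.
Two first-order conditions give
\[
    \nabla\psi(Y)=\{u:\nabla\psi^*(u)\in Y\}.
\]
The hypotheses of the theorem make $\nabla\psi^*$ continuous, so this set is
open. The blow-up of $\nabla\psi$ makes it closed. It is therefore the whole
space, which means that every cost has an interior minimizer.

We make two contributions.
\begin{enumerate}
    \item We prove the whole theorem, under its original hypotheses, from the
    tangent inequality for convex functions, the chain rule, and the
    connectedness of Euclidean space. The separate existence proof and the
    boundary analysis both disappear.
    \item We show what each hypothesis does. The proof never uses lower
    semicontinuity, and it uses strong convexity only for the Lipschitz bound.
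\end{enumerate}

\noindent\textbf{Notations}.
We write $\aff(S)$ for the affine hull of $S$ and $S^\circ$ for its relative
interior. A function $f$ with values in $\R\cup\{+\infty\}$ has domain
$\dom(f)=\{y:f(y)<+\infty\}$ and conjugate
$f^*(u)=\sup_y\{\langle u,y\rangle-f(y)\}$. The Jacobian of a map $T$ is $JT$,
and $\|\cdot\|_2$ is the Euclidean norm or the induced matrix norm. The class
$C^m$ consists of the $m$ times continuously differentiable maps, and $C^0$ of
the continuous ones.

\subsection{Related Literature}

\paragraph{Functions of Legendre type.}
The inverse relation between $\nabla\psi$ and $\nabla\psi^*$ is classical
\citep[Theorem~26.5]{rockafellar1970}. It rests on the fact that an essentially
smooth function has no subgradient at a boundary point, which Rockafellar
deduces from a description of subdifferentials by limits of gradients. More
direct treatments of the boundary are known. \citet[Chapter~26]{lattimore2020}
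examine directional derivatives along a segment that ends on the boundary. The
most direct argument we know is in a note of \citet{chambolle2023}, which bounds
the function on an interior ball and rescales that ball toward the boundary
point. Each of these needs an estimate near the boundary, and the existence of a
minimizer must still be proved separately. Our proof needs neither step. It is
adapted to the setting of \citet{lin2026}, where the conjugate is finite and
continuously differentiable, and it does not replace the boundary theorem for
arbitrary essentially smooth functions.

\paragraph{Regularized prediction and mirror maps.}
The function $G$ in our proof is the gap in the Fenchel--Young inequality, which
\citet{blondel2020} study as a loss. The description of its zeros is standard;
see their Proposition~2 and \citet[Theorem~23.5]{rockafellar1970}. In work on
mirror descent, the surjectivity of $\nabla\psi$ is often built into the
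definition of a mirror map \citep[Section~4.1]{bubeck2015}, and
\citet[Proposition~2.2]{juditsky2020} derive the inverse relation from it. Here
surjectivity is the point to be proved. Our three short regularity steps are
also standard: the Lipschitz estimate is the one used by \citet{nesterov2005},
the continuity argument is that of \citet[Theorem~24.5]{rockafellar1970}, and
the induction on the order of smoothness is the usual last step in proving the
inverse function theorem. We write out all three.

\paragraph{Global inversion.}
Proving that an image is open and closed is an old method, familiar from
Hadamard's global inversion theorem \citep{hadamard1906,gordon1972}. There
openness comes from the local inverse function theorem, which does not apply to
$\nabla\psi$ when $\psi$ is only once differentiable. What we add is the
observation that, for a convex function, the continuity of $\nabla\psi^*$ gives
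openness at once and, with the blow-up condition, closedness as well. We are not
aware of an earlier proof of the theorem along these lines.

\section{Legendre-Regularized Solution Maps}\label{sec:maps}

We work in the setting of \citet{lin2026}. Let $S\subseteq\R^n$ be a nonempty
closed convex set whose affine hull $\{w:Aw=b\}$ has dimension $r\geq1$. Choose
$\bar w\in S^\circ$, and collect an orthonormal basis of $\ker(A)$ in the
columns of $N\in\R^{n\times r}$. The map $y\mapsto\bar w+Ny$ is an affine
isometry from $\R^r$ onto $\aff(S)$. It identifies $S^\circ$ with the open set
\[
    Y:=\{y\in\R^r:\bar w+Ny\in S^\circ\},
\]
which contains $0$. Smoothness on $S^\circ$ is understood in the coordinates
$y$.

Recall that $f$ is $\mu$-strongly convex if, for $x,y\in\dom(f)$ and $0<t<1$,
\begin{equation}\label{eq:convex}
    f(y+t(x-y))\leq(1-t)f(y)+tf(x)-\tfrac{\mu}{2}t(1-t)\|x-y\|_2^2.
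\end{equation}
Ordinary convexity is the case $\mu=0$. If $f$ is differentiable at $y$, then
subtracting $f(y)$, dividing by $t$, and letting $t\downarrow0$ gives the
tangent inequality
\begin{equation}\label{eq:tangent}
    f(x)\geq f(y)+\langle\nabla f(y),x-y\rangle+\tfrac{\mu}{2}\|x-y\|_2^2
    \qquad\text{for all }x.
\end{equation}
In particular, such a point $y$ is a global minimizer of $f$ if and only if
$\nabla f(y)=0$. We call this the \emph{first-order condition}.

\subsection{Admissible Legendre Regularizers}

The hypotheses on the regularizer are those of \citet[Definition~1]{lin2026}.

\begin{definition}\label{def:admissible}
Let $\phi:\R^n\to\R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous,
with $(\dom(\phi))^\circ=S^\circ$, and put $\psi(y):=\phi(\bar w+Ny)$. We say
that $\phi$ is an \emph{admissible Legendre regularizer} for $S$ when:
\begin{enumerate}
    \item $\psi$ is strongly convex with some modulus $\mu>0$;
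    \item $\psi$ is differentiable on $Y$, and $\|\nabla\psi(y_i)\|_2\to+\infty$
    whenever points $y_i\in Y$ converge to a boundary point of $Y$ (essential
    smoothness);
    \item $\psi^*$ is twice differentiable at every point of $\R^r$.
\end{enumerate}
\end{definition}

A convex set has the same affine hull as its relative interior, so
$\phi=+\infty$ outside $\aff(S)$. The following lemma contains all of the
analysis.

\begin{lemma}\label{lem:reduced}
Let $\phi$ be an admissible Legendre regularizer for $S$, and put
$T:=\nabla\psi^*$. Then:
\begin{enumerate}
    \item $T$ is a bijection from $\R^r$ onto $Y$ with inverse $\nabla\psi$, and
    for each $u\in\R^r$ the point $T(u)$ is the unique minimizer of
    $\psi-\langle u,\cdot\rangle$ over $\R^r$;
    \item $T$ is Lipschitz continuous with constant $1/\mu$;
    \item $\nabla\psi$ is continuous on $Y$;
    \item if $\psi\in C^m(Y)$ for an integer $m\geq2$, then
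    $T\in C^{m-1}(\R^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By condition~3, $T$ is differentiable and hence continuous.

\emph{Property 1.} Put
\[
    G(y,u):=\psi(y)+\psi^*(u)-\langle u,y\rangle.
\]
By the definition of $\psi^*$, the function $G$ is nonnegative, is convex in
$u$, and vanishes exactly when $y$ minimizes $\psi-\langle u,\cdot\rangle$. For
$y\in Y$ and $u\in\R^r$, we claim that
\begin{equation}\label{eq:key}
    u=\nabla\psi(y)
    \quad\Longleftrightarrow\quad G(y,u)=0
    \quad\Longleftrightarrow\quad y=T(u).
\end{equation}
The first equivalence is the first-order condition in $y$. It shows that the
nonnegative function $G(y,\cdot)$ has a zero, so the zeros of $G(y,\cdot)$ are
exactly its minimizers. The second equivalence is then the first-order condition
in $u$, since $\nabla_uG(y,u)=T(u)-y$.

Now consider
\[
    U:=\{u\in\R^r:T(u)\in Y\}.
\]
This set is nonempty, because it contains $\nabla\psi(0)$ by \eqref{eq:key}. It
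is open, because $T$ is continuous and $Y$ is open. To see that it is closed,
let $u_i\in U$ converge to $u$. The points $T(u_i)\in Y$ converge to $T(u)$, and
by \eqref{eq:key} the gradients $\nabla\psi(T(u_i))=u_i$ stay bounded. By
condition~2, the limit $T(u)$ is not a boundary point of $Y$, so it lies in $Y$.
Since $\R^r$ is connected, $U=\R^r$.

Thus $T$ maps $\R^r$ into $Y$. By \eqref{eq:key}, it is inverse to $\nabla\psi$,
and $T(u)$ minimizes $\psi-\langle u,\cdot\rangle$. If $y\in\R^r$ is any
minimizer, in $Y$ or not, then $\psi(y)$ is finite and $G(y,u)=0$. Hence $u$
minimizes $G(y,\cdot)$, and $T(u)-y=0$.

\emph{Property 2.} Let $y_1=T(u_1)$ and $y_2=T(u_2)$. Adding the two tangent
inequalities \eqref{eq:tangent} for $\psi$ between these points gives
\[
    \mu\|y_1-y_2\|_2^2\leq\langle u_1-u_2,y_1-y_2\rangle
    \leq\|u_1-u_2\|_2\,\|y_1-y_2\|_2.
\]

\emph{Property 3.} Let $y_i\to y$ in $Y$, let $h\in\R^r$, and take $t>0$ with
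$y+th\in Y$. Being differentiable on $Y$, the function $\psi$ is continuous
there, so \eqref{eq:tangent} gives
\[
    \limsup_{i\to\infty}\,\langle\nabla\psi(y_i),h\rangle
    \leq\lim_{i\to\infty}\frac{\psi(y_i+th)-\psi(y_i)}{t}
    =\frac{\psi(y+th)-\psi(y)}{t}.
\]
As $t\downarrow0$, the right-hand side tends to $\langle\nabla\psi(y),h\rangle$.
Applying this to both $h$ and $-h$ yields $\nabla\psi(y_i)\to\nabla\psi(y)$.

\emph{Property 4.} Differentiating $\nabla\psi(T(u))=u$ gives
$\nabla^2\psi(T(u))\,JT(u)=I_r$, that is,
\[
    JT(u)=\bigl[\nabla^2\psi(T(u))\bigr]^{-1}.
\]
If $T\in C^j$ with $0\leq j\leq m-2$, then the right-hand side is $C^j$ by
Cramer's rule, so $T\in C^{j+1}$. Induction from $j=0$ gives $T\in C^{m-1}$.
\end{proof}

\subsection{Resulting Solution Map}

Fix $k\geq r$ and $F\in\R^{n\times k}$ such that $B:=N^\top F$ has rank $r$. The
next statement is Theorem~1 of \citet{lin2026}. We write $m$ for the order of
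smoothness to keep it distinct from the latent dimension $k$.

\begin{theorem}\label{thm:main}
Every admissible Legendre regularizer $\phi$ for $S$ has the following
properties.
\begin{enumerate}
    \item For each $z\in\R^k$, problem \eqref{eq:layer} has exactly one solution
    $w_{F,\phi}(z)$, and this solution lies in $S^\circ$.
    \item The map $w_{F,\phi}$ is differentiable, and
    \[
        w_{F,\phi}(z)=\bar w+N\nabla\psi^*(-Bz),\qquad
        Jw_{F,\phi}(z)=-N\nabla^2\psi^*(-Bz)B.
    \]
    \item For all $z_1,z_2\in\R^k$,
    \[
        \|w_{F,\phi}(z_1)-w_{F,\phi}(z_2)\|_2
        \leq\frac{\|B\|_2}{\mu}\|z_1-z_2\|_2
        \leq\frac{\|F\|_2}{\mu}\|z_1-z_2\|_2.
    \]
    \item We have $w_{F,\phi}(\R^k)=S^\circ$. When $k=r$, the map
    $w_{F,\phi}:\R^r\to S^\circ$ is a bijection with the continuous inverse
    \[
        w_{F,\phi}^{-1}(\bar w+Ny)=-B^{-1}\nabla\psi(y).
    \]
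    If $\psi\in C^m(Y)$ for an integer $m\geq2$, then
    $w_{F,\phi}\in C^{m-1}(\R^k)$ and, when $k=r$, also
    $w_{F,\phi}^{-1}\in C^{m-1}(S^\circ)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The objective in \eqref{eq:layer} is $+\infty$ outside $\aff(S)$, and at
$w=\bar w+Ny$ it equals $\langle Fz,\bar w\rangle+\langle Bz,y\rangle+\psi(y)$.
By property~1 of Lemma~\ref{lem:reduced} with $u=-Bz$, its unique minimizer is
\begin{equation}\label{eq:factor}
    w_{F,\phi}(z)=\bar w+NT(-Bz)\in S^\circ.
\end{equation}
This proves part~1, and part~2 follows by the chain rule. Part~3 follows from
property~2, because $N$ preserves lengths and
$\|B\|_2=\|N^\top F\|_2\leq\|F\|_2$.

For part~4, read \eqref{eq:factor} as the composition
\[
    \R^k\xrightarrow{\ z\,\mapsto\,-Bz\ }\R^r
    \xrightarrow{\ T\ }Y
    \xrightarrow{\ y\,\mapsto\,\bar w+Ny\ }S^\circ.
\]
The first map is onto, and it is bijective when $k=r$. The other two are
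bijections, and $T^{-1}=\nabla\psi$. This gives the image and the formula for
the inverse, which is continuous by property~3. If $\psi\in C^m(Y)$, then
$\nabla\psi$ is $C^{m-1}$ by definition and $T$ is $C^{m-1}$ by property~4. The
last assertion follows.
\end{proof}

\subsection{Role of the Assumptions}

The proof of Theorem~\ref{thm:main} is complete, and it does not depend on this
subsection. Lower semicontinuity played no part in it, and $\mu>0$ was needed
only for part~3. The blow-up of the gradient was used once, to show that $U$ is
closed. Quadratic regularization fails at exactly that step: if $\psi(y)=y^2/2$
on $[-1,1]$ and $\psi=+\infty$ elsewhere, then $T$ is the projection onto
$[-1,1]$ and $U=(-1,1)$.

Condition~3 is a hypothesis of the theorem, and we used it from the start. To
check that a particular regularizer is admissible, \citet{lin2026} also note
that $\psi\in C^2(Y)$ can stand in for this condition. We recover their
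criterion by combining Lemma~\ref{lem:reduced} with the standard estimates for
the conjugate of a strongly convex function.

\begin{proposition}\label{prop:criterion}
Let $\phi$ meet every requirement of Definition~\ref{def:admissible} except
possibly condition~3. Then $\psi^*\in C^1(\R^r)$, and condition~3 holds whenever
$\psi\in C^2(Y)$. All four properties in Lemma~\ref{lem:reduced} remain valid.
\end{proposition}

\begin{proof}
By \eqref{eq:tangent} at $0\in Y$, the lower semicontinuous function
$\psi-\langle u,\cdot\rangle$ is coercive, so it has a minimizer $y_u$. Thus
$\psi^*$ is finite and $G(y_u,u)=0$. Apply \eqref{eq:convex} to the nonnegative
function $G(\cdot,u)$ with $y=y_u$ and $x=y_v$, divide by $t$, and let
$t\downarrow0$. This gives $G(y_v,u)\geq\frac{\mu}{2}\|y_u-y_v\|_2^2$, and by
symmetry
\[
    \mu\|y_u-y_v\|_2^2\leq G(y_v,u)+G(y_u,v)=\langle u-v,y_u-y_v\rangle.
\]
It follows that $\|y_u-y_v\|_2\leq\|u-v\|_2/\mu$, and then that
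\[
    0\leq G(y_u,v)=\psi^*(v)-\psi^*(u)-\langle y_u,v-u\rangle
    \leq\|u-v\|_2^2/\mu.
\]
Hence $\psi^*$ has the continuous gradient $T(u)=y_u$. The proofs of properties
1--3 used nothing more from condition~3, so they still apply.

If $\psi\in C^2(Y)$, then $H:=\nabla^2\psi(T(u))\succeq\mu I_r$ by strong
convexity. By properties 1 and~2,
\[
    v-u=\nabla\psi(T(v))-\nabla\psi(T(u))
    =H\bigl(T(v)-T(u)\bigr)+o(\|v-u\|_2)\qquad\text{as }v\to u.
\]
So $T$ is differentiable at $u$ with Jacobian $H^{-1}$. This is condition~3, and
property~4 follows as before.
\end{proof}

\section{Concluding Remarks}

We have proved the solution-map theorem of \citet{lin2026} by letting the cost
vector vary. The costs with an interior minimizer form an open set because
$\nabla\psi^*$ is continuous, and a closed set because $\nabla\psi$ blows up at
the boundary. The remaining assertions then take a few lines of calculus each.
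The argument is qualitative and gives no lower bound on the distance from a
decision to the boundary. Such a bound would require a rate of blow-up, and it
could be useful for comparing regularizers as the smoothing parameter decreases.

\end{document}
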